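# Optimal Margin Bounds for Classifier Chains with a Learned Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier chain predicts $q$ classes or labels in sequence, and each classifier sees the decisions made before it. Liu, Tsang and Müller (2017) bounded the error of a chain that separates $m$ examples of radius $R$ with margins $\gamma_1,\dots,\gamma_q$. Their bound is of order $R^2Q'\log^2 m/m$, where $Q'=\sum_j\gamma_j^{-2}$, and they proposed to learn the order of the chain by minimizing $Q'$. Later work on sample compression removes the logarithms when the order is fixed in advance, but a union bound over learned orders adds $q\ln q/m$. We show that this term is unnecessary. For multiclass classification, a polynomial-time SVM solver has error $O((R^2Q'+\ln(1/\delta))/m)$ simultaneously for all $q!$ orders. For multi-label classification, an easy-to-hard ordering rule attains the same bound. We then drop separability. We learn a chain whose error exceeds the margin error $\tau$ of any competing chain, in any order, by $O(\sqrt{\tau\xi}+\xi)$, where $\xi=(R^2Q'+\ln(1/\delta))/m$. A lower bound shows that these rates are optimal up to universal constants, even for learners that are told the order.

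**Keywords:** Classifier Chain, Multiclass Classification, Multi-label Classification, Margin Bound, Stable Compression

## 1. Introduction

In many recognition problems, one decision makes another simpler. A handwritten 7 is easier to recognize once the digit 1 has been excluded, and the tag *harbor* is easier to assign once *boat* has been assigned. A classifier chain (Read et al., 2009) exploits this by giving each binary classifier the outputs of its predecessors. The best order is rarely known, so it is usually learned from the same sample as the weights.

Liu, Tsang and Müller (2017, Theorems 5 and 13) gave a criterion for this choice. For a chain that separates the sample with margins $\gamma_1,\dots,\gamma_q$, their error bound at confidence $1-\delta$ is

$$\frac{130R^2}{m}\Big(Q'\log_2(8em)\log_2(32m)+\log_2\frac{2(2m)^q}{\delta}\Big),\qquad Q'=\sum_{j=1}^q\frac1{\gamma_j^2}.\tag{1}$$

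Their easy-to-hard paradigm selects the order with the smallest $Q'$.

This paper determines the best error that the margins can guarantee. Under the hypothesis of (1), the chain can be retrained, with each margin reduced by at most a constant factor, so that its error is at most

$$\frac{CR^2Q'+2\ln(1/\delta)}{m}.\tag{2}$$

Here $C$ is an explicit constant, and the order and the margins may depend arbitrarily on the data. Writing down an order takes about $q\log_2q$ bits, whereas $R^2Q'$ can be of order $q$. The main step is therefore to reconstruct the trained weights without describing the order. For multiclass problems, we use one bit for each step of the solver. For multi-label problems, we keep for each label a few examples which certify that it could not have been placed earlier.

We also remove the separability hypothesis, with coefficient one on the training margin error and no logarithmic loss, and we prove a matching lower bound.

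Section 2 reviews earlier work. Sections 3 and 4 prove (2) for multiclass and multi-label classification. Section 5 treats training errors, Section 6 gives lower bounds, and Section 7 concludes.

**Notations:** We write $[n]=\{1,\dots,n\}$. An example is $z=(x,y)\in\mathbb R^d\times\{0,1\}^q$. In a multiclass problem, exactly one coordinate of $y$ equals 1. The sample $S=(z_1,\dots,z_m)$ is drawn i.i.d. from a distribution $D$ supported on $\|(x,y)\|\le R$, and $\delta\in(0,1)$. No upper bound depends on $d$. A bias can be represented by a constant feature. We make the usual measurability assumptions.

## 2. Related Work and Problems

### 2.1 Bounds for Classifier Chains

Bound (1) extends the multi-label analysis of Liu and Tsang (2015) and rests on the covering arguments of Shawe-Taylor et al. (1998). Moura et al. (2018) give Rademacher bounds for chains in terms of label dependence. Read et al. (2021) survey methods for choosing the order.

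### 2.2 Optimal Margin Bounds

For one hyperplane, Grønlund et al. (2020) and Larsen and Schalburg (2025) determined the best bound that holds for *all* classifiers with a given margin. It necessarily contains a logarithmic factor. A bound such as (2) must therefore refer to a training procedure.

Bousquet et al. (2020) proved logarithm-free bounds for stable compression schemes. Hanneke and Kontorovich (2021) used them to obtain the rate $(R^2/\gamma^2+\ln(1/\delta))/m$ for the Perceptron. Hanneke and Kontorovich (2026) proved this rate for the exact hard-margin SVM.

These are the closest earlier results. A chain of Perceptrons in a fixed order is again a stable compression scheme, so a union bound over orders gives

$$O\Big(\frac{R^2Q'+q\ln q+\ln(1/\delta)}{m}\Big).\tag{3}$$

When the margins are comparable to $R$, the cost of the order exceeds that of all the weights by a factor of order $\ln q$. This raises our first question: *does learning the order have any statistical cost?*

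### 2.3 Non-separable Data

For binary VC classes, Mathiasen et al. (2026) obtained the optimal excess risk at every noise level with an improper learner. Zou (2026) obtained the optimal worst-case rate for binary partial classes. Pabbaraju (2026) and Li et al. (2026) give agnostic multiclass rates up to logarithmic factors. Their rates are stated in combinatorial dimensions, which would still have to be bounded for chains of unknown order. Our second question is: *can a learner that outputs a chain attain the optimal rate in $Q'$ at every noise level?*

## 3. The Optimal Bound for Multiclass Classification

### 3.1 Classifier Chains and Margins

The definitions in this subsection apply to both learning tasks. For $A\subseteq[q]$, let $y_A$ be $y$ with the coordinates outside $A$ set to zero, and put

$$\phi_{j,A}(z)=(2y(j)-1)\,(x,y_A)/R,\qquad \phi_j=\phi_{j,[q]}.$$

These vectors have norm at most 1.

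**Definition 1** *A chain $G$ consists of an order on $[q]$ and weights $w_1,\dots,w_q\in\mathbb R^{d+q}$. The label coordinates of $w_j$ vanish outside the set $A_j$ of predecessors of $j$. The chain* fits *$z$ if $\langle w_j,\phi_j(z)\rangle\ge1$ for all $j$. Its margins are $\gamma_j=R/\|w_j\|$, so that $R^2Q'(G)=\sum_j\|w_j\|^2$.*

Thus $G$ fits $z$ when each augmented input lies on the correct side of the $j$-th hyperplane, at distance at least $\gamma_j$. Any chain that separates the sample with margins $\gamma_j$ can be scaled to this form.

On a test input, the chain computes in order the scores $h_j=\langle w_j,(x,\hat y_{A_j})\rangle$ and the decisions $\hat y(j)=\mathbf I(h_j>0)$. A multiclass chain returns the class with the highest score, and a multi-label chain returns $\hat y$. It is the decisions that are passed along the chain. Proposition 14 shows that (1) is false if raw scores are passed instead.

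Let $er_D[G]$ be the probability of a wrong output. A label vector is wrong if any of its coordinates is wrong. Let $L_D[G]$ be the probability that $G$ does not fit $z\sim D$, and let $L_S[G]$ be the corresponding fraction of $S$. Fitting depends only on the weights, so we use these notions for arbitrary tuples $W=(w_1,\dots,w_q)$ as well.

**Proposition 2** *Every chain satisfies $er_D[G]\le L_D[G]$.*

**Proof** If $G$ fits $(x,y)$, induction along the order gives $\hat y=y$. In a multiclass problem, the true class is then the only one with a positive score. ■

### 3.2 Working-set Training

Fix a tolerance $\epsilon\in(0,1)$. The following standard SVM solver takes vectors $(\psi_t)_{t\in T}$ of norm at most 1, where $T\subseteq[m]$.

1. Set $C=\emptyset$ and $v=0$.
2. While some $t\in T$ has $\langle v,\psi_t\rangle<1-\epsilon$, add the smallest such $t$ to $C$. Then replace $v$ by the vector of least norm with $\langle v,\psi_i\rangle\ge1$ for all $i\in C$.
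3. Return $w=v/(1-\epsilon)$.

Call a set of indices *$k$-separable* if some $u$ with $\|u\|^2\le k$ has $\langle u,\psi_t\rangle\ge1$ on that set. The step count below is the usual cutting-plane argument (see Tsochantaridis et al., 2005).

**Lemma 3** *Suppose that every subset of $T$ with at most $\lfloor k/\epsilon^2\rfloor+1$ elements is $k$-separable. Then the solver stops with $|C|\le k/\epsilon^2$. Its output satisfies $\|w\|^2\le k/(1-\epsilon)^2$ and $\langle w,\psi_t\rangle\ge1$ for all $t\in T$. All iterates lie in the span of the $\psi_t$, and the run is unchanged on any $T'$ with $C\subseteq T'\subseteq T$.*

**Proof** Suppose that adding $t$ changes $v$ to $v'$. The vector $v$ has least norm in a convex set containing $v'$, so

$$\|v'\|^2-\|v\|^2\ge\|v'-v\|^2\ge\langle v'-v,\psi_t\rangle^2>\epsilon^2 .$$

If step $n\le\lfloor k/\epsilon^2\rfloor+1$ is reached, its problem is feasible and $n\epsilon^2<\|v\|^2\le k$ afterwards. Hence step $\lfloor k/\epsilon^2\rfloor+1$ is never reached. The claims about $w$ follow from the stopping rule. A least-norm solution lies in the span of its constraint vectors. Finally, deleting indices outside $C$ never changes the smallest violating index. ■

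For an order $\pi$, let $G_\pi$ be the chain obtained by running the solver on $(\phi_{j,A_j}(z_t))_{t\in[m]}$ for each $j$. This takes polynomial time.

### 3.3 Analysis

**Theorem 4** *Let $D$ be a multiclass distribution. With probability at least $1-\delta$, the following holds for all orders $\pi$ simultaneously. If a chain with order $\pi$ and margins $\gamma_1,\dots,\gamma_q$ fits $S$, then $G_\pi$ fits $S$ with margins at least $(1-\epsilon)\gamma_j$, and*

$$er_D[G_\pi]\le\frac1m\Big(\frac{6R^2Q'}{\epsilon^2}+2\ln\frac1\delta\Big),\qquad Q'=\sum_{j=1}^q\frac1{\gamma_j^2}.$$

The proof uses the stable compression bound of Bousquet et al. (2020) in a form that allows side information.

**Lemma 5** *Let $\mu$ be a probability distribution on a countable set of messages. For each message $\sigma$ and each $I\subseteq[m]$, let $W_{\sigma,I}$ be a tuple of weights determined by $\sigma$ and $(z_t)_{t\in I}$. With probability at least $1-\delta$, the following holds for all $\sigma$, all $\kappa\subseteq[m]$ and all $W$. If $W$ fits $S$ and $W_{\sigma,I}=W$ for every $I\supseteq\kappa$, then*

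$$mL_D[W]\le(1+2\ln2)|\kappa|+2\ln\frac1{\mu(\sigma)\delta}.$$

**Proof** Let $I$ be a uniformly random subset of $[m]$, and define

$$Y_\sigma=E_I\Big[\mathbf I\big(W_{\sigma,I}\text{ fits }z_t\text{ for all }t\notin I\big)\,e^{(m-|I|)L_D[W_{\sigma,I}]}\Big].$$

Conditioning on $I$ and $(z_t)_{t\in I}$ and using $(1-L)e^L\le1$ gives $E_SY_\sigma\le1$. So with probability at least $1-\delta$ we have $\sum_\sigma\mu(\sigma)Y_\sigma\le1/\delta$.

Take $\sigma,\kappa,W$ as in the statement. The event $I\supseteq\kappa$ has probability $2^{-|\kappa|}$, and given this event $m-|I|$ has mean $(m-|\kappa|)/2$. Jensen's inequality yields

$$2^{-|\kappa|}e^{(m-|\kappa|)L_D[W]/2}\le Y_\sigma\le\frac1{\mu(\sigma)\delta}.$$

Take logarithms and use $L_D[W]\le1$. ■

**Proof (of Theorem 4).** A message is a tuple $\sigma=(\sigma_1,\dots,\sigma_q)$ of nonempty binary strings. Set $\mu(\sigma)=4^{-n}$, where $n$ is their total length. These weights sum to 1.

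Define the $j$-th weight of $W_{\sigma,I}$ as follows. Start from $v=0$ with no constraints, and for each bit of $\sigma_j$ do the following:

- Find the smallest $t\in I$ with $\langle v,\phi_j(z_t)\rangle<1-\epsilon$.
- Add the constraint $\langle v,\phi_j(z_t)\rangle\ge1$ if the bit is 1, and the constraint $\langle v,\phi_{j,\emptyset}(z_t)\rangle\ge1$ if it is 0.
- Recompute the least-norm solution $v$.

Return $v/(1-\epsilon)$, or 0 if some step cannot be carried out. This definition does not involve an order.

Now let a chain with order $\pi$ fit $S$. Apply Lemma 3 to classifier $j$ with $k=R^2/\gamma_j^2$. It shows that $G_\pi$ fits $S$ with the stated margins, and that training takes $n\le R^2Q'/\epsilon^2$ steps in total. Let $\kappa$ be the union of the working sets. For each step of classifier $j$, record in $\sigma_j$ whether the class of the added example belongs to $A_j$. Each classifier takes at least one step.

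We claim that $W_{\sigma,I}$ equals the weights of $G_\pi$ whenever $I\supseteq\kappa$. Suppose that the reconstruction and the training run have the same current iterate $v$. Its label coordinates vanish outside $A_j$, so $\langle v,\phi_j(z_t)\rangle=\langle v,\phi_{j,A_j}(z_t)\rangle$ for all $t$. Both runs therefore select the same index $t\in\kappa$. Since $y_t$ has one nonzero coordinate, $\phi_{j,A_j}(z_t)$ equals $\phi_j(z_t)$ when the bit is 1 and $\phi_{j,\emptyset}(z_t)$ when it is 0. Both runs add the same constraint, and the claim follows by induction.

Lemma 5 gives $mL_D[G_\pi]\le(1+6\ln2)n+2\ln(1/\delta)$. Since $1+6\ln2<6$, Proposition 2 completes the proof. ■

**Remark.** The order in Theorem 4 may come from any procedure. This includes exact minimization of $Q'$ and the dynamic programming and greedy searches of Liu et al. (2017).

## 4. The Optimal Bound for Multi-label Classification

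When many labels can be active, one bit no longer determines $y_{A_j}$ from $y$, and the preceding proof fails. We instead choose an order that can itself be recovered from few examples.

### 4.1 An Easy-to-hard Chain

A *budget* is a vector $k=(k_1,\dots,k_q)$ of positive integers, with total $K=\sum_jk_j$. A *$k$-chain* is a chain with $\|w_j\|^2\le k_j$ for all $j$. A set $T\subseteq[m]$ is *$k$-feasible* if some $k$-chain, in some order, fits all the examples indexed by $T$.

**Definition 6 (Easy Label)** *A label $j\notin A$ is* easy given $A$ on $T$ *if every subset of $T$ with at most $\lfloor k_j/\epsilon^2\rfloor+1$ elements is $k_j$-separable for the vectors $\phi_{j,A}(z_t)$.*

An easy label stays easy when $T$ shrinks. It also stays easy when $A$ grows, because a separating vector can be taken to have zero label coordinates outside $A$. If a label is not easy, a small subset of $T$ certifies this.

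The chain $G_{k,T}$ is built in rounds, starting from $M_0=\emptyset$.

1. In round $r$, find all labels outside $M_{r-1}$ that are easy given $M_{r-1}$ on $T$. If there are none, return a chain with zero weights.
2. Append these labels to the order by increasing index. Train each such label $j$ by running the solver on $(\phi_{j,M_{r-1}}(z_t))_{t\in T}$.
3. Let $M_r$ be the set of labels placed so far. Stop when $M_r=[q]$.

By Lemma 3, $G_{k,T}$ is defined for every $T$. It depends only on $k$ and $(z_t)_{t\in T}$.

### 4.2 Analysis

The construction can reject a label in many rounds. The next lemma shows that only the last rejection has to be remembered.

**Lemma 7** *Let $T$ be $k$-feasible. Then $G_{k,T}$ fits the examples indexed by $T$, and its weights satisfy $\|w_j\|^2\le k_j/(1-\epsilon)^2$. Moreover, there is a set $\kappa(T)\subseteq T$ with $|\kappa(T)|\le2K/\epsilon^2+q$ such that*

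$$G_{k,T'}=G_{k,T}\quad\text{whenever }\kappa(T)\subseteq T'\subseteq T.$$

**Proof** Fix a $k$-chain that witnesses feasibility. If $M_{r-1}\ne[q]$, consider the first label in its order that lies outside $M_{r-1}$. All predecessors of this label lie in $M_{r-1}$, so it is easy given $M_{r-1}$. Thus every round places a label, and Lemma 3 gives the first two claims.

Let $r_j$ be the round in which $j$ is placed, and let $C_j$ be its working set. If $r_j\ge2$, then $j$ was rejected in round $r_j-1$. In that case choose $B_j\subseteq T$ with $|B_j|\le k_j/\epsilon^2+1$ that is not $k_j$-separable for the vectors $\phi_{j,M_{r_j-2}}(z_t)$. If $r_j=1$, put $B_j=\emptyset$. The set $\kappa(T)=\bigcup_j(B_j\cup C_j)$ has the required size.

Let $\kappa(T)\subseteq T'\subseteq T$, and suppose that the runs on $T$ and $T'$ agree before round $r$. A label with $r_j=r$ is easy on $T$, and hence on $T'$. It receives the same weight, because $C_j\subseteq T'$. For a label with $r_j>r$, the set $B_j\subseteq T'$ shows that it is not easy given $M_{r_j-2}$ on $T'$. Since $M_{r-1}\subseteq M_{r_j-2}$, it is not easy given $M_{r-1}$ either. So the runs agree in round $r$, and induction finishes the proof. ■

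**Theorem 8** *Let $D$ be any multi-label distribution. With probability at least $1-\delta$, the following holds for every chain, in any order, that fits $S$. Let $\gamma_1,\dots,\gamma_q$ be its margins and let $k_j=\lceil R^2/\gamma_j^2\rceil$. Then $G_{k,[m]}$ fits $S$ with margins at least $(1-\epsilon)\gamma_j/\sqrt2$, and*

$$er_D[G_{k,[m]}]\le\frac1m\Big(\frac{18R^2Q'}{\epsilon^2}+2\ln\frac1\delta\Big).$$

**Proof** A chain that fits an example has $\|w_j\|\ge1$ for all $j$. Hence $k_j\le2R^2/\gamma_j^2$ and $K\le2R^2Q'$. Lemma 7 gives the claims on fitting and margins.

Apply Lemma 5 with budgets as messages, with $\mu(k)=2^{-K}$, and with the weights of $G_{k,I}$ as $W_{k,I}$. Lemma 7 supplies a set $\kappa$ of size at most $3K/\epsilon^2$. Therefore

$$mL_D[G_{k,[m]}]\le\big(3(1+2\ln2)+2\ln2\big)\frac K{\epsilon^2}+2\ln\frac1\delta\le\frac{9K}{\epsilon^2}+2\ln\frac1\delta .$$

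Proposition 2 completes the proof. ■

**Discussion of the Cost of the Order.** Apply Theorem 4 or 8 to the chain with the smallest $Q'$ over all $q!$ orders. The resulting error bound is, up to a constant, the one available when that order is known beforehand. The term $q\ln q$ in (3) is absent, which answers the question of Section 2.2.

## 5. Easy-to-hard Learning with Training Errors

### 5.1 Algorithm

This section covers both learning tasks. Set $\epsilon=1/2$ and $\Lambda=2^{28}$. We have not optimized this constant. By Lemma 7, if $T$ is $k$-feasible, then $G_{k,T}$ is a $4k$-chain and $|\kappa(T)|\le9K$.

**Definition 9** *Among all budgets $k$ and all $k$-feasible sets $T\subseteq[m]$, choose a pair that minimizes*

$$\sqrt{m-|T|}+\Lambda\sqrt K,$$

*and output $\hat G=G_{k,T}$.*

The minimum exists, because the empty set is feasible and only finitely many budgets have a given total. The algorithm uses neither $\delta$ nor the noise level.

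### 5.2 Analysis

**Theorem 10** *For every distribution $D$, with probability at least $1-\delta$, all chains $G$ in all orders satisfy*

$$\sqrt{er_D[\hat G]}\le\sqrt{L_S[G]}+2\Lambda\sqrt{\xi},\qquad \xi=\frac{R^2Q'(G)+\ln(1/\delta)}m .$$

*Equivalently, $er_D[\hat G]\le L_S[G]+4\Lambda\sqrt{L_S[G]\,\xi}+4\Lambda^2\xi$.*

Discarding examples is familiar from scenario optimization (Campi and Garatti, 2011). To avoid a logarithmic loss, we approximate $\hat G$ by chains trained on random subsamples and bound the successive differences, as in the chaining method of Dudley (1978).

A *$p$-random subset* contains each element independently with probability $p$. The following lemma is proved in Appendix A.

**Lemma 11** *Let $T$ be $k$-feasible, let $b=m-|T|$, and let $0<p\le p'\le1$. Let $I$ be a $p$-random subset of $[m]$. With probability at least $\frac12(1-p)^b(p/p')^{9K}$, we have $I\subseteq T$ and $G_{k,I}$ fits all but at most $18K/p'$ of the examples indexed by $T$.*

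We also use a Chernoff bound. If $Y$ is a sum of independent Bernoulli variables, then $Ee^Y\le e^{2EY}$, and so

$$P(Y>2EY+u)\le e^{-u}.\tag{4}$$

**Proof (of Theorem 10).** Let $(k,T)$ be the selected pair and let $b=m-|T|$. We will show that, with probability at least $1-\delta$,

$$\sqrt{mL_D[\hat G]}\le\sqrt b+\Lambda\sqrt K+\Lambda\sqrt{\ln(1/\delta)}.\tag{5}$$

This implies the theorem. If $G$ fits no training example, there is nothing to prove. Otherwise the budget $(\lceil\|w_j\|^2\rceil)_j$ of $G$ has total at most $2R^2Q'(G)$, and the examples fitted by $G$ form a feasible set for it. Minimality gives $\sqrt b+\Lambda\sqrt K\le\sqrt{mL_S[G]}+\Lambda\sqrt{2R^2Q'(G)}$. The theorem then follows from (5), the Cauchy–Schwarz inequality and Proposition 2.

*Step 1: an event that covers all budgets.* For each budget $k$, we define quantities that do not depend on $S$. Put

$$N=9K+\ln(1/\delta),\qquad \tau_k=\inf\{L_D[G]:G\text{ is a }4k\text{-chain}\}.$$

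Fix a $4k$-chain $G_k^*$ with $mL_D[G_k^*]\le m\tau_k+1$. Let $J$ be the least integer such that $\beta:=4^JN\ge4m\tau_k+\Lambda^2N$. Then

$$2^J\ge\Lambda,\qquad\beta\le16m\tau_k+4\Lambda^2N.\tag{6}$$

Set $p=4^{-J}=N/\beta$. For $0\le s\le J$, set

$$N_s=(s+1)N,\qquad\eta_s=\frac{2^{s/2-J}}{\sqrt\Lambda},\qquad\rho_s=\frac{N_s}{\eta_s}=(s+1)2^{-s/2}\sqrt{\Lambda\beta N}.$$

Note that $\eta_s\le1/\Lambda$, so $N_s\le\rho_s/\Lambda$.

Let $I_0,\dots,I_J$ be independent $p$-random subsets of $[m]$. Let $\ell_s(z)$ be the indicator that $G_{k,I_s}$ does not fit $z$. With $I_{-1}=\emptyset$ and $\ell_{-1}=0$, define $f_s=\ell_s-\ell_{s-1}$, $U_s=I_s\cup I_{s-1}$, and

$$X_s=\eta_s\sum_{t\notin U_s}\big(E_Df_s-f_s(z_t)\big)-\eta_s^2\sum_{t=1}^mf_s(z_t)^2 .$$

Given the subsets and $(z_t)_{t\in U_s}$, the function $f_s$ is fixed and the remaining examples are i.i.d. The inequality $e^{u-u^2}\le1+u$, valid for $u\ge-1/2$, gives

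$$E_D\,e^{-\eta_sf_s-\eta_s^2f_s^2}\le1-\eta_sE_Df_s\le e^{-\eta_sE_Df_s}.$$

Hence $E_SE_Ie^{X_s}\le1$, where $E_I$ averages over the subsets. By (4) and Markov's inequality, the statements

$$mL_S[G_k^*]\le2m\tau_k+2+N,\qquad E_Ie^{X_s}\le e^{N_s}\quad(0\le s\le J)\tag{7}$$

hold for all budgets, except with probability at most $\sum_k3e^{-N}=3\delta(e^9-1)^{-q}\le\delta$.

Fix a sample that satisfies (7), and from now on let $k$ be the selected budget. If $m\le\Lambda^2N/9$, the right side of (5) is at least $\sqrt m$ and we are done. We may therefore assume $\Lambda^2N<9m$. Then (6) gives $\beta\le52m$.

*Step 2: consequences of minimality.* The examples fitted by a $4k$-chain $G$ form a $4k$-feasible set. Comparing this pair with $(k,T)$ gives

$$\sqrt{mL_S[G]}\ge\sqrt b-\Lambda\sqrt K .$$

For $G=G_k^*$, this and (7) yield $b\le4m\tau_k+4+2N+2\Lambda^2K\le\beta$. For every $4k$-chain $G$, it then yields

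$$mL_S[G]\ge b-2\Lambda\sqrt{bK}\ge b-\Lambda\beta2^{-J}.\tag{8}$$

*Step 3: choosing the approximations.* For $s<J$, let $\mathcal E_s$ be the event that $I_s\subseteq T$ and $G_{k,I_s}$ fits all but at most $2\beta4^{-s}$ of the examples indexed by $T$. Let $\mathcal E_J$ be the event $\kappa(T)\subseteq I_J\subseteq T$, on which $G_{k,I_J}=\hat G$.

We have $(1-p)^b\ge e^{-2pb}\ge e^{-2N}$. For $s<J$, apply Lemma 11 with $p'=4^{s-J}$. For $s=J$, use $P(\mathcal E_J)\ge(1-p)^bp^{9K}$. In both cases,

$$P(\mathcal E_s)\ge\tfrac12e^{-2N}4^{-9Ks}\ge e^{-3N_s}.$$

Let $V_s=\{t\in[m]:\ell_s(z_t)=1\}$, and consider the inequalities

$$X_s\le8N_s,\qquad|U_s|\le4pm+7N_s,\qquad|I_s\cap V_{s-1}|\le2p|V_{s-1}|+7N_s.\tag{9}$$

Each fails with probability at most $e^{-7N_s}$ over the subsets. For the first, use (7) and Markov's inequality. For the second, use (4). For the third, use (4) conditionally on $I_{s-1}$.

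Now condition on all the independent events $\mathcal E_0,\dots,\mathcal E_J$. Since (9) involves only $I_{s-1}$ and $I_s$, each failure probability grows by a factor of at most $e^{6N_s}$. As $3\sum_se^{-N_s}<1$, some realization of the subsets satisfies $\mathcal E_s$ and (9) for every $s$. Fix such a realization.

*Step 4: successive approximations are close on the sample.* Let $B=[m]\setminus T$. Each $I_s\subseteq T$ is $k$-feasible, so $G_{k,I_s}$ is a $4k$-chain and $V_s\cap I_s=\emptyset$. By $\mathcal E_s$, we have $|V_s\setminus B|\le2\beta4^{-s}$, and thus $|V_s|\le3\beta$. By (8),

$$|V_s\triangle B|=b-|V_s|+2|V_s\setminus B|\le\Lambda\beta2^{-J}+4\beta4^{-s}.$$

For $s\ge1$, it follows that

$$\sum_{t=1}^mf_s(z_t)^2=|V_s\triangle V_{s-1}|\le2\Lambda\beta2^{-J}+20\beta4^{-s}\le3\Lambda\beta2^{-s}.$$

The final bound also holds for $s=0$, since $|V_0|\le3\beta$. Therefore $\eta_s\sum_tf_s(z_t)^2\le3\rho_s$ for all $s$.

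*Step 5: summing the differences.* Put $a_s=|V_s|-|V_{s-1}|$, so that $a_s\le3\beta$. Since $V_{s-1}\cap I_{s-1}=\emptyset$, the third inequality in (9) gives

$$\sum_{t\notin U_s}f_s(z_t)\le a_s+|I_s\cap V_{s-1}|\le a_s+13N_s\le a_s+\rho_s .$$

Together with $X_s\le8N_s$ and Step 4, this shows that

$$(m-|U_s|)\,E_Df_s\le a_s+12\rho_s .$$

Let $\theta_s=|U_s|/m$. By (9) and $\beta\le52m$,

$$\theta_s\le368N_s/\beta\le368(J+1)4^{-J}\le1/2 .$$

Dividing by $1-\theta_s$, we obtain

$$mE_Df_s\le a_s+6\beta\theta_s+24\rho_s\le a_s+2208N_s+24\rho_s\le a_s+25\rho_s .$$

Sum over $s$. The left sides add up to $mL_D[\hat G]$, and the $a_s$ add up to $|V_J|\le b$. Since $\sum_{s\ge0}(s+1)2^{-s/2}<12$,

$$mL_D[\hat G]\le b+300\sqrt{\Lambda\beta N}.$$

Write $Z=\sqrt{mL_D[\hat G]}$. As $\hat G$ is a $4k$-chain, $m\tau_k\le Z^2$, and (6) gives $\sqrt\beta\le4Z+2\Lambda\sqrt N$. Hence

$$Z^2\le b+1200\sqrt{\Lambda N}\,Z+600\Lambda^{3/2}N .$$

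Solving this inequality and using $\Lambda=2^{28}$, we find

$$Z\le\sqrt b+\big(1200\Lambda^{1/2}+25\Lambda^{3/4}\big)\sqrt N\le\sqrt b+\tfrac13\Lambda\sqrt N .$$

Since $\sqrt N\le3\sqrt K+\sqrt{\ln(1/\delta)}$, this proves (5). ■

**Corollary 12** *There is a universal constant $C$ such that, for every $D$ and every fixed chain $G$, with probability at least $1-\delta$,*

$$er_D[\hat G]\le L_D[G]+C\left(\sqrt{L_D[G]\,\frac{R^2Q'(G)+\ln(2/\delta)}m}+\frac{R^2Q'(G)+\ln(2/\delta)}m\right).$$

**Proof** By Bernstein's inequality, $\sqrt{L_S[G]}\le\sqrt{L_D[G]}+\sqrt{\ln(2/\delta)/m}$ with probability at least $1-\delta/2$. Combine this with Theorem 10 at confidence $1-\delta/2$, and square. ■

## 6. Lower Bounds

### 6.1 Optimality of the Rates

The following bound allows the margins to be arbitrarily unequal. Multiclass distributions are special multi-label distributions, so it applies to both tasks.

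**Theorem 13** *There is a universal constant $c>0$ with the following property. Let $q\ge2$, let $k$ be a budget with all $k_j\ge36$, and let $\tau\in[0,1/4]$, $\delta\le1/16$ and $m\ge1$. Take $R=2$ and $d$ sufficiently large. For every learner, possibly randomized and not restricted to chains, there are a multiclass distribution $D$ and a $k$-chain $G$ with $L_D[G]\le\tau$ such that, with probability at least $\delta$, the learner's error is at least*

$$L_D[G]+c\min\left\{1,\ \sqrt{\tau\,\frac{K+\ln(1/\delta)}m}+\frac{K+\ln(1/\delta)}m\right\}.$$

*The order of $G$ depends only on $k$.*

Appendix B contains the proof. Since $R^2Q'(G)\le K$, the case $\tau=0$ matches Theorems 4 and 8 for fixed $\epsilon$. The general case matches Corollary 12.

### 6.2 Passing Raw Scores

The multiclass model of Liu et al. (2017) can also be read as passing real scores, so that $h_j(x)=\langle w_j,(x,h_1(x),\dots,h_{j-1}(x))\rangle$. Under that reading, no learner has sample complexity polynomial in $R^2Q'$.

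**Proposition 14** *Let $q\ge3$ and $m\le4^{q-2}/2$. For every learner there is a multiclass distribution on which its expected error is at least $1/4$, although a score-passing chain separates the whole support with $Q'\le20q$ and with augmented inputs of squared norm at most $7q$. Moreover, every sample from this distribution is separated by a score-passing chain that obeys the same bounds and has error at least $1/2$.*

The proof is in Appendix C. For $m=4^{q-2}/2$ and fixed $\delta$, expression (1) tends to zero as $q$ grows. Thus (1) cannot hold for chains that pass raw scores.

## 7. Conclusion

We have shown that $R^2Q'$ determines the minimax error of classifier chains up to universal constants, with or without training errors. No logarithmic factor is needed, and learning the order does not change the rate.

The multiclass procedure of Theorem 4 runs in polynomial time for any given order. The other two upper bounds are statistical results. A direct implementation of Definition 6 examines $m^{O(k_j/\epsilon^2)}$ subsets, and Definition 9 uses exhaustive search. We do not know whether the bound of Theorem 8 can be attained in polynomial time for all budgets.

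## Appendix A. Proof of Lemma 11

The argument combines the sampling lemma of Gärtner and Welzl (2001) with the thinning idea of Clarkson and Shor (1989).

Let $F$ be a $p'$-random subset of $T$. It is $k$-feasible, so $G_{k,F}$ fits the examples indexed by $F$. For $t\in T$, let $H_t$ be the event that $G_{k,F\setminus\{t\}}$ does not fit $z_t$. This event is independent of whether $t\in F$. If $t\in F\setminus\kappa(F)$, then $G_{k,F\setminus\{t\}}=G_{k,F}$ by Lemma 7, and $H_t$ does not occur. The expected number of examples indexed by $T$ that $G_{k,F}$ does not fit is therefore

$$\sum_{t\in T}P(t\notin F,\,H_t)=\frac{1-p'}{p'}\sum_{t\in T}P(t\in F,\,H_t)\le\frac{E|\kappa(F)|}{p'}\le\frac{9K}{p'}.$$

By Markov's inequality, this number is at most $18K/p'$ with probability at least $1/2$.

Generate $I\cap T$ by keeping each element of $F$ with probability $p/p'$. Given $F$, all of $\kappa(F)$ is kept with probability at least $(p/p')^{9K}$, and then $G_{k,I\cap T}=G_{k,F}$. Independently, $I\subseteq T$ with probability $(1-p)^b$. Multiplying the three probabilities proves the lemma. ■

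## Appendix B. Proof of Theorem 13

We embed $\Omega(K)$ independent binary choices in the class of $k$-chains. We then apply the classical testing argument (see Devroye et al., 1996, Chapter 14).

Number the classes so that $k_1\ge\dots\ge k_q$, and use this order. Form the pairs $(j,j+1)$ for odd $j<q$, and put $n_j=\lfloor(k_j-4)/16\rfloor\ge\max\{2,k_j/36\}$. With orthonormal vectors $e_0,e_j,e_{j,i}$, define the points

$$x_{j,i}=e_0+e_j+e_{j,i},\qquad i\in[n_j].$$

Every labeled point has norm 2. Assign each $x_{j,i}$ arbitrarily to class $j$ or $j+1$, and let $P_j$ be the set of indices $i$ assigned to class $j$. Consider the scores

$$h_j=2\Big\langle-e_0+2\sum_{i\in P_j}e_{j,i},\,x\Big\rangle,\qquad h_{j+1}=2\big(\langle-e_0+2e_j,\,x\rangle-2y(j)\big).$$

An unpaired class receives the score $-2\langle e_0,x\rangle$. Each score equals $2$ on its own class and $-2$ elsewhere. The squared weight norms are at most $4+16n_j$, $36$ and $4$, respectively. Hence every assignment is fitted by a $k$-chain. The first members of the pairs carry at least a third of the total budget. The number $\nu$ of points therefore satisfies $\nu\ge\max\{2,K/108\}$, and $\nu-1\ge K/216$.

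Let $(n,u)$ be whichever of

$$\Big(\nu-1,\ \min\Big\{\frac12,\frac{\nu-1}{8m}\Big\}\Big),\qquad\Big(1,\ \min\Big\{\frac12,\frac{\ln(1/\delta)}{8m}\Big\}\Big)$$

has the larger second entry. Then $u\ge\min\{1/2,\,(K+\ln(1/\delta))/(1736m)\}$. Put $\omega=2\tau+u\le1$ and $a=\sqrt{u/\omega}$.

Give $n$ of the points mass $\omega/n$ each, and put the remaining mass on another point with a fixed class. At each of the $n$ points, choose one of its two classes as the preferred class, uniformly and independently. The preferred class has conditional probability $(1+a)/2$ and the other has $(1-a)/2$. The chain $G$ that fits the preferred classes satisfies

$$L_D[G]=\omega(1-a)/2\le\omega(1-a^2)/2=\tau .$$

A predictor that misses the preferred class on a fraction $F$ of the $n$ points has error at least

$$L_D[G]+\omega aF=L_D[G]+F\sqrt{2\tau u+u^2}.$$

Two of these distributions that differ at one point have Hellinger affinity

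$$1-\frac\omega n\big(1-\sqrt{1-a^2}\big)\ge1-\frac un\ge e^{-2u/n}.$$

Affinity is multiplicative over independent examples, and the two error probabilities of any test sum to at least half the squared affinity. So the learner misses each preferred class with probability at least $\frac14e^{-4um/n}$.

For the first choice of $(n,u)$, this gives $EF\ge1/8$, and hence $P(F\ge1/16)\ge1/16\ge\delta$. For the second, it gives $P(F=1)\ge\sqrt\delta/4\ge\delta$. In either case, some fixed choice of the preferred classes has $P(F\ge1/16)\ge\delta$. The lower bound on $u$ completes the proof. ■

## Appendix C. Proof of Proposition 14

Let $n=4^{q-2}$, and let $x$ be uniform on the points $x_i=e_0+e_i$, $i\in[n]$, where $e_0,\dots,e_n$ are orthonormal. For $\sigma\in\{-1,1\}^n$, give $x_i$ class $q-1$ if $\sigma_i=1$ and class $q$ otherwise. With $v=n^{-1/2}\sum_i\sigma_ie_i$, define

$$h_1=\langle v-2e_0,x\rangle,\qquad h_j=2h_{j-1}+2\langle e_0,x\rangle\quad(2\le j\le q-2),$$

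$$h_{q-1}=2h_{q-2}+4\langle e_0,x\rangle,\qquad h_q=-h_{q-1}.$$

For $j\le q-2$, induction gives $h_j(x_i)=2^{j+1-q}\sigma_i-2\in[-5/2,-3/2]$. Hence $h_{q-1}(x_i)=\sigma_i=-h_q(x_i)$. Every score has the correct sign and absolute value at least 1, and every weight has squared norm at most 20. Thus $Q'\le20q$. The augmented inputs have squared norm at most $2+25q/4\le7q$.

A sample contains at most half of the points. If $\sigma$ is uniformly random, any learner errs with probability at least $1/2$ on each unseen point. So some $\sigma$ forces expected error at least $1/4$. For the last claim, use the chain above with the signs $\sigma_i$ reversed at all unseen points. ■

## References

O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, 2020.

M. C. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *Journal of Optimization Theory and Applications*, 148, 2011.

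K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6, 1978.

B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25, 2001.

A. Grønlund, L. Kamma, and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. In *ICML*, 2020.

S. Hanneke and A. Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. In *ALT*, 2021.

S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

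X. Li, A. Han, J. Jiang, and J. Gao. Optimistic rates for multiclass PAC learning. arXiv:2608.10869, 2026.

W. Liu and I. W. Tsang. On the optimality of classifier chain for multi-label classification. In *NIPS*, 2015.

W. Liu, I. W. Tsang, and K.-R. Müller. An easy-to-hard learning paradigm for multiple classes and multiple labels. *Journal of Machine Learning Research*, 18:1–38, 2017.

M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

S. Moura, M.-R. Amini, S. Louhichi, and M. Clausel. Rademacher generalization bounds for classifier chains. arXiv:1807.10166, 2018.

C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

J. Read, B. Pfahringer, G. Holmes, and E. Frank. Classifier chains for multi-label classification. In *ECML/PKDD*, 2009.

J. Read, B. Pfahringer, G. Holmes, and E. Frank. Classifier chains: a review and perspectives. *Journal of Artificial Intelligence Research*, 70, 2021.

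J. Shawe-Taylor, P. L. Bartlett, R. C. Williamson, and M. Anthony. Structural risk minimization over data-dependent hierarchies. *IEEE Transactions on Information Theory*, 44(5), 1998.

I. Tsochantaridis, T. Joachims, T. Hofmann, and Y. Altun. Large margin methods for structured and interdependent output variables. *Journal of Machine Learning Research*, 6, 2005.

L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.
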